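\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sO}{\mathcal{O}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Monitoring with Any Statistic:\\ The Computational Price of Testing by Betting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
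A conformal test martingale compresses each input into a scalar score and bets on it, one observation at a time.
With unlimited computation, scores and bets collect evidence against a given null distribution as fast as any test.
We ask whether this remains true in polynomial time.
We first give an algorithm that takes an arbitrary, uncalibrated statistic of a batch of inputs and learns a score from it online.
The resulting conformal martingale is exactly valid, and it grows at the rate that the statistic would deliver if it were perfectly calibrated, up to a polylogarithmic regret and a loss of at most $\chi^2/K$ per round when it uses $K$ points per bet.
Hence, for i.i.d.\ shifts of polynomial $\chi^2$-divergence, efficient bettors match the growth rate of every efficient e-process, in any dimension.
The guarantee extends to unknown shift times and to false-alarm control conditional on a fixed reference dataset.
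We then show that a condition on the divergence is necessary.
Assuming that Learning With Errors is hard, there are i.i.d.\ shifts of $d$-bit observations on which an efficient e-process is asymptotically optimal, while every efficient test martingale grows more slowly by a factor $\Omega(d^{1-\varepsilon})$.
This exponent is the largest possible.
\end{abstract}

\section{Introduction}

A monitor for distribution shift must turn a stream of high-dimensional inputs into a decision.
Many statistics can compare a whole batch of inputs with the training data: a kernel distance, the top eigenvalue of a covariance matrix, or the accuracy of a network trained to tell the two apart.
Few of them come with a usable null distribution.
Continuous monitoring needs this distribution far into its tail, because one false-alarm budget has to cover all times, and simulating a tail probability $e^{-L}$ directly takes about $e^{L}$ draws.

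Testing by betting~\cite{ville,shafer,savi} avoids calibration, since the wealth of a gambler who places fair bets is valid evidence by construction.
Conformal test martingales~\cite{vovk} and their conditional variant~\cite{shaer} bet on the rank of a scalar score of each input.
Liu, Prinster, and Orabona~\cite{source} recently showed how to choose these bets without tuning, at a cost of order $\ln t_0$ for a shift after an unknown time $t_0$.
Their score is fixed, and they close by proposing that the score and the bets be designed together.

This raises the question of how much any such design can achieve.
It makes two commitments: each input is reduced to one number, and each bet is settled on one observation.
Statistically, both are harmless.
The likelihood ratio is a scalar score, and every anytime-valid test of a simple null is dominated by a test martingale~\cite{ville,admissible}.
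But the first argument needs the unknown post-shift density, and the second needs conditional probabilities of rare events, which are hard to compute.
Neither tells us whether \emph{an efficient bettor can collect evidence as fast as every efficient test}.

We answer this question for i.i.d.\ shifts from $P$ to $Q$. Our results are the following.
\begin{itemize}
\item \textbf{Any statistic yields a score.}
From black-box access to any bounded statistic of $m$ inputs, we learn a score whose conformal bets grow at the perfectly calibrated rate of the statistic, less an arbitrarily small loss (Theorem~\ref{thm:main}).
The bound involves no dimension and no complexity measure of a function class.
\item \textbf{Betting is computationally complete for moderate shifts.}
If $\chi^2(Q\|P)$ is polynomially bounded, efficient test martingales match the growth rate of every efficient e-process, with leading constant one (Corollary~\ref{cor:complete}).
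It also follows that testing at a near-optimal rate is as hard as learning $Q$ (Corollary~\ref{cor:learn}).
\item \textbf{A monitor for unknown shift times.}
With a fixed reference dataset and conditional false-alarm control, a statistic of rate $I$ gives a delay of about $\ln(t_0/\alpha)/I$, at a cost per round that is polylogarithmic in $t_0/\alpha$ (Theorem~\ref{thm:monitor}).
\item \textbf{Betting is not computationally complete in general.}
Under a standard cryptographic assumption, an efficient test can collect $L$ nats from $m$ observations while every efficient bettor collects $\sO(L^{\varepsilon})$ nats per $m$ observations, at every polynomial horizon (Theorem~\ref{thm:gap}).
A bettor can always collect $\Omega(1)$ nats (Proposition~\ref{prop:always}), so the worst-case price of betting lies between $L^{1-\varepsilon}$ and $\sO(L)$.
\end{itemize}

\paragraph{Abbreviated Related Work.}
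Bhattacharyya and Ramdas~\cite{br} construct conformal e-processes with learned scores whose delay is asymptotically $\ln t_0/\KL(Q\|P)$, the statistical optimum.
In high dimension this rate can be out of reach in polynomial time: if one bit of the input becomes a pseudorandom function of the others, then $\KL(Q\|P)=\ln2$, and no efficient test notices.
We therefore compare with the best \emph{efficient} test.
Methods that bet on a trained classifier~\cite{podkopaev,pandeva} start from a model for individual observations, whereas we are given only a number attached to a whole batch.
Our positive result combines soft-rank e-values~\cite{wang}, hybrid arguments~\cite{gm}, and Frank--Wolfe steps~\cite{fw}, and it is closest in spirit to the duality theory of pseudoentropy~\cite{bsw,vz}.
E-processes are known to beat test martingales statistically for some composite nulls~\cite{fork}, and computational separations are known for general bit sequences~\cite{hl,npss}.
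Our separation has a simple null and i.i.d.\ data.
Appendix~\ref{app:related} gives more detail.

\section{Batch Statistics as Scores}
\label{sec:scores}

We define the benchmark and then show how a batch statistic improves any score that falls short of it.
The proofs are in Appendix~\ref{app:scores}.

\subsection{Problem Setup}

The observations $X_1,X_2,\ldots$ are raw inputs in a measurable space $\sX$.
Under $H_0$ they are i.i.d.\ with law $P$.
Under $H_1$ they are independent, with law $P$ up to time $t_0$ and law $Q$ afterwards.
We assume $\KL(Q\|P)<\infty$ and write $r:=dQ/dP$ and $\chi^2:=\int r^2\,dP-1$.
We also write $Pf:=\int f\,dP$, $P^m$ for the product measure, and $\osc f:=\sup f-\inf f$.
Outside Section~\ref{sec:guarantees}, we take $t_0=0$ and let the bettor draw fresh samples from $P$.

\paragraph{Tests And Bets.}
In round $t$, a bettor uses the past and fresh random coins to choose a function $b_t\geq0$ such that $\E[Pb_t\mid\text{past}]\leq1$ for every past.
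We call its wealth $W_t:=\prod_{i\leq t}b_i(X_i)$ a \emph{test martingale}, so the term includes supermartingales.
An \emph{e-process} is a nonnegative adapted process $(E_t)$ with $\E_{H_0}E_\tau\leq1$ for every stopping time $\tau$.
Every nonnegative adapted process bounded above by a test martingale is an e-process.
Under $H_0$, either kind of process reaches $1/\alpha$ with probability at most $\alpha$~\cite{ville,savi}.

In statements about efficiency, $\sX=\{0,1\}^d$ and $P$ can be sampled in polynomial time.
All algorithms may read a common public string of polynomial length.
A process is \emph{efficient} if its value at round $t$, and its bet if it has one, are rational numbers computed in time polynomial in $d$ and $t$.

\begin{definition}[Rate of a statistic]
A measurable $S:\sX^m\to\mathbb R$ has \emph{sensitivity} $c<\infty$ if changing one argument changes its value by at most $c$. Its \emph{rate} is
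\[
I:=\frac1m\left(Q^mS-\ln P^me^{S}\right).
\]
\end{definition}

The rate is the expected evidence per observation in the e-value $e^S/P^me^S$, which we could use if someone supplied the normalizer.
This benchmark covers all tests.
If $A:\sX^m\to\{0,1\}$ has level $P^mA\leq e^{-L}$ and power $Q^mA\geq1-\beta$, then $S=LA$ satisfies $P^me^S\leq2$, so
\[
c=L\qquad\text{and}\qquad I\geq\frac{(1-\beta)L-\ln2}{m}~.
\]
The normalizer itself is unavailable even when $P$ is known, since estimating it for such an $S$ amounts to approximately counting the inputs that a circuit accepts.

\subsection{Soft Ranks and Decoys}

Fix an integer $K\geq2$ and a bounded score $f:\sX\to\mathbb R$.
Let $U_1$ be the new observation and draw $U_2,\ldots,U_K$ from $P$.
The \emph{soft-rank bet} is
\begin{equation}
\label{eq:bet}
b(x):=\frac{Ke^{f(x)}}{e^{f(x)}+\sum_{k=2}^Ke^{f(U_k)}}\in(0,K)~.
\end{equation}
If $U_1\sim P$, then $\E\,b(U_1)=1$ by exchangeability.
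After the bet is settled, we choose one of $U_1,\ldots,U_K$ with probabilities proportional to $e^{f(U_k)}$, and call it the \emph{decoy}.
It is the score's guess of which point came from the stream.
When $U_1\sim Q$, we write $R_f$ for the law of the decoy, and set
\[
g(f):=\E\ln b(U_1),\qquad \Gamma_K:=\E\ln\left(\frac1K\sum_{k=1}^Kr(U_k)\right).
\]
Thus $g(f)$ is the growth rate of the score, and its derivative in a direction $h$ is $(Q-R_f)h$.

\begin{lemma}[Decoy inequality]
\label{lem:decoy}
We have $0\leq\Gamma_K\leq Q\ln(1+(r-1)/K)\leq\ln(1+\chi^2/K)$. For every bounded score $f$,
\[
\KL(R_f\|P)\leq g(f)-(Q-R_f)f+\Gamma_K~.
\]
\end{lemma}

\paragraph{Intuition.}
Suppose that $g(f)$ is well below $I$.
If shrinking $f$ does not help, then $(Q-R_f)f\geq0$, and the lemma shows that decoys carry fewer than $I$ nats each.
A batch of decoys must then receive a lower value of $S$, on average, than a batch of shifted inputs.
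Exchanging the entries one at a time turns this difference into a function of a single input, and that function improves the score.

Formally, let $(X_1,Y_1),\ldots,(X_m,Y_m)$ be the observations and decoys of $m$ independent rounds played with the score $f$ under $Q$.
Draw $\iota$ uniformly from $\{1,\ldots,m\}$ and define the \emph{hybrid score}
\begin{equation}
\label{eq:hybrid}
\phi(x):=S(X_1,\ldots,X_{\iota-1},x,Y_{\iota+1},\ldots,Y_m)~.
\end{equation}

\begin{lemma}[Hybrid scores are ascent directions]
\label{lem:ascent}
For every bounded score $f$,
\[
\E\left[(Q-R_f)(\phi-f)\right]\geq I-\Gamma_K-g(f)~.
\]
\end{lemma}

\section{Learning the Score Online}
\label{sec:online}

Lemma~\ref{lem:ascent} suggests moving the score towards $\phi$ after every block of $m$ rounds.
Algorithm~\ref{alg:main} does so by betting on the average of all earlier hybrid scores.
It needs neither $c$, nor $I$, nor any fact about the null distribution of $S$.
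A round in block $j$ evaluates $S$ at most $Kj$ times.
The proofs for this section are in Appendix~\ref{app:online}.

\begin{algorithm}[ht]
\caption{Betting on hybrid scores}
\label{alg:main}
\small
\begin{algorithmic}[1]
\Require statistic $S$ of $m$ inputs, integer $K\geq2$
\State Set $W\gets1$ and $f_1\gets0$
\For{block $j=1,2,\ldots$}
  \For{$i=1,\ldots,m$}
    \State Draw $K-1$ points from $P$ and form the bet $b$ in~\eqref{eq:bet} with the score $f_j$
    \State Observe the $i$-th input $X_i$ of the block, set $W\gets W\,b(X_i)$, and draw the decoy $Y_i$
  \EndFor
  \State Form $\phi_j$ from this block by~\eqref{eq:hybrid}, and set $f_{j+1}\gets(\phi_1+\cdots+\phi_j)/j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret against any statistic]
\label{thm:main}
For every $P$ and $S$, the wealth of Algorithm~\ref{alg:main} is a test martingale.
Suppose that the observations are i.i.d.\ from $Q$, that $S$ has sensitivity $c$ and rate $I$, and put $\rho:=I-\Gamma_K\geq I-\chi^2/K$.
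Then, for all $j,J\geq1$,
\begin{align}
\E\,g(f_{j+1})&\geq\rho-\frac{c^2(1+\ln j)}{2j},\label{eq:score-rate}\\
\E\ln W_{Jm}&\geq(J-1)m\rho-\frac{mc^2}{2}(1+\ln J)^2~.\label{eq:regret}
\end{align}
Moreover, for $\beta\in(0,1)$, with probability at least $1-2\beta$, the variable $\ln W_{Jm}$ is at least the right-hand side of~\eqref{eq:regret} minus $4mc\sqrt{J\ln(1/\beta)}$.
\end{theorem}

The loss $\Gamma_K$ is exactly what the ideal score loses.
Indeed, if $\ln r$ is bounded, then $g(\ln r)=\KL(Q\|P)-\Gamma_K$.
No score does better, because the weights of $\ln r$ are the posterior probabilities of the position of the shifted point.
By the theorem, extracting a score from a black box costs nothing further in the rate.

\begin{corollary}[Computational completeness]
\label{cor:complete}
Let $(E_t)$ be a deterministic efficient e-process, and let $m$, $B$, and $1/\eta$ be polynomials in $d$.
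There are an efficient test martingale $(W_t)$ and a polynomial $t^*(d)$ such that, for every $Q$ with $\chi^2\leq B$ and every multiple $t\geq t^*$ of $m$,
\[
\frac1t\,\E_Q\ln W_t\geq\frac1m\,\E_Q\ln E_m-\eta~.
\]
\end{corollary}

The learned score also describes the shift.
Let $\hat Q_j$ be the law of a point chosen from $K$ independent draws from $P$, with probabilities proportional to $e^{f_{j+1}}$.

\begin{corollary}[Optimal testing implies learning]
\label{cor:learn}
Under the conditions of Theorem~\ref{thm:main},
\[
\E\KL(Q\|\hat Q_j)\leq\left(\KL(Q\|P)-I\right)+\frac{\chi^2}{K}+\frac{c^2(1+\ln j)}{2j}~.
\]
\end{corollary}

So, when $\chi^2$ is polynomial, an efficient yes-or-no test whose rate is within $\eta$ of $\KL(Q\|P)$ yields an efficient sampler for $Q$ with expected error $2\eta$.

\section{Statistical Guarantees for Monitoring}
\label{sec:guarantees}

We return to the setting of~\cite{shaer,source}.
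The shift time is unknown, and $P$ is available only through a fixed i.i.d.\ dataset $\sD_0$, independent of the stream.
The proof is in Appendix~\ref{app:guarantees}.

\paragraph{The Monitor.}
Split $\sD_0$ into $w$ groups of $K-1$ points and a calibration part of $n$ points, with empirical law $\hat P$.
We use the allocation of~\cite{source},
\[
\pi_s:=\frac{\ln2}{\ln(s+1)}-\frac{\ln2}{\ln(s+2)},
\]
which sums to one over $s\geq1$ and satisfies $\ln(1/\pi_s)=\ln s+\sO(\ln\ln s)$ as $s\to\infty$.
At every round $s$ we start a copy of Algorithm~\ref{alg:main} that runs for $w$ rounds.
In its $i$-th round, it uses the $i$-th group in place of fresh draws.
Let $b_{s,t}$ be its bet at round $t$.
Given $\sD_0$ this bet need not be fair, so we follow~\cite{shaer} in charging for the estimation error:
\[
M_t:=\sum_{s\geq1}\pi_s\prod_{i=s}^{\min\{t,s+w-1\}}\frac{b_{s,i}(X_i)}{\hat Pb_{s,i}+\epsilon_s},
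\qquad
\epsilon_s:=K\sqrt{\frac{1}{2n}\ln\frac{4w}{\alpha\delta\pi_s}}~.
\]
Empty products equal one, and the alarm time is $\tau:=\inf\{t:M_t\geq2/\alpha\}$.

\begin{theorem}
\label{thm:monitor}
Let $\alpha,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $P$ and $S$, with probability at least $1-\delta$ over $\sD_0$, we have $\Prob_{H_0}\{\tau<\infty\mid\sD_0\}\leq\alpha$.
\item[(b)] Let $S$ have sensitivity $c$ and rate $I>0$, fix $\eta,\beta\in(0,1)$, and put
\[
J:=\left\lceil\max\left\{\frac{1}{(1-\eta)mI}\ln\frac{2}{\alpha\beta\pi_{t_0+1}},\ \frac1{\eta^2}\left(2+\frac{4c^2+8c\sqrt{\ln(1/\beta)}}{I}\right)^2\right\}\right\rceil.
\]
If $\chi^2/K\leq\eta I/4$, $\epsilon_{t_0+1}\leq\eta I/8$, and $w\geq Jm$, then $\Prob_{H_1}\{\tau\leq t_0+Jm\}\geq1-3\beta-\delta$.
\end{enumerate}
\end{theorem}

The second term of the maximum does not depend on $t_0$ or $\alpha$, so the leading term of the delay is $\ln(t_0/\alpha)/((1-\eta)I)$.
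The conditions can be met with a reference size, and a number of evaluations of $S$ per round, that are polynomial in $m$, $c$, $\chi^2$, $1/(\eta I)$, $1/\eta$, and $\ln((t_0+2)/(\alpha\beta\delta))$.
Calibrating $S$ by its rank among $K$ batches would give at most $\ln K$ nats per batch, whereas this monitor collects about $mI$.

\section{The Unavoidable Cost of Betting}
\label{sec:lower}

The loss $\Gamma_K$ is substantial when much of the evidence lies in observations whose likelihood ratio exceeds $K$.
We now show that no efficient bettor can recover such evidence in general, even if it knows $P$ and uses neither scores nor ranks.
The proofs are in Appendix~\ref{app:lower}.

In the two hardness results, $P$ is uniform on $\{0,1\}^d$ and $\lambda$ is a security parameter.
A quantity is \emph{negligible} if it is $\lambda^{-\omega(1)}$.
The first result assumes that Learning With Errors (LWE)~\cite{regev} is hard for circuits of polynomial size.
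We use this only through four standard primitives, stated in Appendix~\ref{app:primitives}.

\begin{theorem}[Efficient tests can outgrow all efficient bettors]
\label{thm:gap}
Assume that LWE is hard, and fix $\varepsilon\in(0,1/2)$.
There are a polynomial $d=d(\lambda)$ and a random pair consisting of a public string and a law $Q_1$ on $\{0,1\}^d$ with the following properties.
For a polynomially bounded integer $m\geq2$, let the observations be i.i.d.\ from
\[
Q:=(1-1/m)P+Q_1/m,
\]
and let $N_t\sim\mathrm{Bin}(t,1/m)$ count the draws from $Q_1$ up to round $t$.
Fix any polynomial horizon.
\begin{enumerate}
\item[(a)] There is a deterministic efficient process $(E_t)$ such that, except with negligible probability, the public string makes it an e-process for $P$ and, for all $t$ up to the horizon,
\[
\log_2E_t\geq(N_t-1)(d-2d^{\varepsilon})-2t/m~.
\]
\item[(b)] For every efficient test martingale $(W_t)$, except with negligible probability, for all $t$ up to the horizon,
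\[
\log_2W_t\leq(N_t+1)\,d^{\varepsilon}~.
\]
\end{enumerate}
\end{theorem}

By convexity, $\KL(Q\|P)\leq(d/m)\ln2$, so the growth rate of $(E_t)$ is asymptotically optimal even among inefficient procedures.
At level $\alpha=2^{-d/2}$ it typically raises the alarm after $\sO(m)$ rounds, while an efficient bettor needs $\Omega(m\ln^{1-\varepsilon}(1/\alpha))$ rounds.
The choice $m=d$ gives $\KL(Q\|P)\leq\ln2$, so the bound on $\chi^2$ in Corollary~\ref{cor:complete} cannot be replaced by a bound on the Kullback--Leibler divergence.

\paragraph{Intuition.}
Each draw from $Q_1$ carries a long pseudorandom payload and a short certified tag.
Strings with a wrong payload can be certified too, but they all have the same hidden tag.
Two different certified tags therefore prove that some payload is right, which is extremely unlikely under $H_0$.
A bet, however, is settled on one string, and a single certified string with a wrong payload looks like any draw from $Q_1$.
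Such strings are too common under $P$ for a fair bet to pay much on them.

The gap cannot be much larger, because a weak form of completeness holds for all shifts.

\begin{proposition}
\label{prop:always}
Let $A:\sX^m\to\{0,1\}$ satisfy $P^mA\leq1/10$.
There is a test martingale that evaluates $A$ at most $100m^2$ times per round and satisfies $\E_Q\ln W_{Jm}\geq J/8$ for all $J\geq1$ and all $Q$ with $Q^mA\geq1/2$.
\end{proposition}

Finally, the bound~\eqref{eq:regret} forfeits the first block.
This too is unavoidable, already for bounded likelihood ratios.

\begin{proposition}
\label{prop:block}
Assume that one-way functions exist, fix an integer $\ell\geq1$, and let $m:=\lambda^2+\lambda$.
There are a random $Q$ with $r\leq2^{\ell+1}$ and an efficient test on $m$ observations with level $2^{-m\ell}$ and power at least $1-2^{-\lambda}$, such that every efficient test martingale satisfies, except with negligible probability,
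\[
\log_2W_t\leq(\ell+1)(t-m+3\lambda)_++2\lambda\qquad\text{for all }t~.
\]
\end{proposition}

At the level of this test, a bettor thus needs at least $(2-1/(\ell+1)-o(1))m$ observations.

\section{Discussion}

For i.i.d.\ shifts of polynomial $\chi^2$-divergence, a learned scalar score and conformal bets achieve every growth rate that an efficient test can achieve.
The score can be extracted from the test itself, without calibrating it.
For shifts with very large likelihood ratios, the classical domination of tests by martingales has no efficient counterpart, and an e-process can be faster by a polynomial factor.

\paragraph{Limitations And Future Work.}
Corollary~\ref{cor:complete} matches growth rates after a polynomial learning period.
It does not match the stopping time of a given test at that test's own level.
For bounded likelihood ratios, Proposition~\ref{prop:block} shows that a factor close to two must be lost there, and we do not know whether a constant factor suffices.
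Our positive results need i.i.d.\ post-shift data.
Our hard instances are cryptographic and concern very small levels, and it would be interesting to find such a gap in a natural statistical model.
We have not evaluated Algorithm~\ref{alg:main} empirically.

\appendix

\section{Additional Related Work}
\label{app:related}

\paragraph{From distinguishing to predicting.}
Combining a hybrid argument with boosting or minimax duality is a known strategy.
It turns refutation algorithms into learners~\cite{vadhan,kl}, and related ideas describe how well circuits can distinguish product distributions~\cite{mpv}.
For a fixed pair $(P,Q)$, pseudoentropy duality~\cite{bsw} points to the \emph{existence} of a small circuit that bets well.
Vadhan and Zheng~\cite{vz} relate pseudoentropy to prediction under logarithmic loss constructively, for variables with polynomially many values.
Theorem~\ref{thm:main} finds the bet online, on an arbitrary space, with both laws unknown and with exact validity.
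The step that permits this is Lemma~\ref{lem:decoy}.
The function $g$ is the contrastive objective of~\cite{infonce}, up to sign and an additive constant.

\paragraph{Tests versus martingales.}
Koning and van Meer~\cite{koning} make a batch test sequential through its conditional rejection probabilities, and Proposition~\ref{prop:always} is a Monte Carlo version of that construction.
Orabona and Jun~\cite{oj} save computation by replacing a wealth process with a lower bound on it.
The process in Theorem~\ref{thm:gap}(a) is also such a lower bound, and part (b) shows that the saving can be superpolynomial.
Separations of efficient betting from other notions of efficient evidence are studied in resource-bounded measure and dimension~\cite{hl,npss}.
Without the i.i.d.\ requirement, a pseudorandom string followed by its seed is a simple example.
Revealing a key only after many samples, as in Proposition~\ref{prop:block}, is an idea of~\cite{dgr}.
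Shortening zero-knowledge proofs by homomorphic encryption, as in Theorem~\ref{thm:gap}, follows~\cite{short}.
Kuang and Xia~\cite{kx} give a different approach to betting with a fixed reference sample, with marginal error control.

\section{Proofs for Section~\ref{sec:scores}}
\label{app:scores}

For $u\in\sX^K$, write $\sigma_k(u):=e^{f(u_k)}/\sum_le^{f(u_l)}$ and $\bar r(u):=K^{-1}\sum_kr(u_k)$.
Let $U\sim Q\otimes P^{K-1}$, so that $g(f)=\E\ln(K\sigma_1(U))$.

\subsection{Proof of Lemma~\ref{lem:decoy}}

Let $V$ be a uniformly random permutation of the entries of $U$.
Its density with respect to $P^K$ is $\bar r$, and $\bar r(V)=\bar r(U)$.
Hence $\Gamma_K$ is the Kullback--Leibler divergence of the law of $V$ from $P^K$, and it is nonnegative.
Since $\E[\bar r(U)\mid U_1]=1+(r(U_1)-1)/K$ and $Q(r-1)=\chi^2$, two applications of Jensen's inequality give the upper bounds.

Given $V$, draw an index $\kappa$ with probabilities $\sigma_k(V)$.
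Then $V_\kappa$ has law $R_f$.
The pair $(V,\kappa)$ has density $\bar r(v)K\sigma_k(v)$ with respect to the product of $P^K$ and the uniform law on $\{1,\ldots,K\}$.
Under this product measure, the selected entry has law $P$.
The data-processing inequality therefore gives
\[
\KL(R_f\|P)\leq\E\ln\bar r(V)+\E\ln(K\sigma_\kappa(V))~.
\]
The first term is $\Gamma_K$.
The weights of $U$ and $V$ have the same denominator, so
\[
\ln(K\sigma_\kappa(V))=\ln(K\sigma_1(U))+f(V_\kappa)-f(U_1)~.
\]
The second term thus equals $g(f)+R_ff-Qf$. \qed

\subsection{Proof of Lemma~\ref{lem:ascent}}

Write $R:=R_f$ and $s_i:=(Q^i\otimes R^{m-i})S$.
The fixed arguments in~\eqref{eq:hybrid} come from different rounds, so they are independent given $\iota$.
Hence $\E[Q\phi\mid\iota=i]=s_i$ and $\E[R\phi\mid\iota=i]=s_{i-1}$, and the average over $i$ telescopes:
\[
\E[(Q-R)\phi]=\frac1m\left(Q^mS-R^mS\right).
\]
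The Donsker--Varadhan inequality states that $R^mS\leq\ln P^me^S+m\KL(R\|P)$.
Together with Lemma~\ref{lem:decoy}, it gives
\[
\E[(Q-R)\phi]\geq I-\KL(R\|P)\geq I-\Gamma_K-g(f)+(Q-R)f~.
\]
Subtracting $(Q-R)f$ proves the claim. \qed

\section{Proofs for Section~\ref{sec:online}}
\label{app:online}

\subsection{Proof of Theorem~\ref{thm:main}}

The score used in a round is determined by the past.
For any fixed score and $K$ i.i.d.\ points from $P$, each weight $\sigma_k$ has mean $1/K$.
Hence $\E[Pb_t\mid\text{past}]=1$, which proves the first claim.
From now on, the observations have law $Q$.

\paragraph{One step.}
For bounded $f,h$ and $\theta>0$, Hoeffding's lemma for the distribution $(\sigma_k(U))_k$ gives
\begin{equation}
\label{eq:smooth}
g(f+\theta h)-g(f)=\theta\,Qh-\E\ln\sum_k\sigma_k(U)e^{\theta h(U_k)}\geq\theta(Q-R_f)h-\frac{\theta^2(\osc h)^2}{8}~.
\end{equation}
Every $\phi_j$ has oscillation at most $c$, and so does every $f_j$.
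Let $\xi_j$ be $(Q-R_{f_j})\phi_j$ minus its conditional mean given the first $j-1$ blocks.
Then $(\xi_j)$ is a martingale difference sequence, and each $\xi_j$ lies conditionally in an interval of length $2c$.
Put $\Delta_j:=\rho-g(f_j)$.
Since $f_{j+1}=f_j+(\phi_j-f_j)/j$ and $\osc(\phi_j-f_j)\leq2c$, inequality~\eqref{eq:smooth} and Lemma~\ref{lem:ascent} give
\[
\Delta_{j+1}\leq\Delta_j-\frac{\Delta_j+\xi_j}{j}+\frac{c^2}{2j^2},
\qquad\text{that is,}\qquad
j\Delta_{j+1}\leq(j-1)\Delta_j-\xi_j+\frac{c^2}{2j}~.
\]
Summing this recursion yields
\begin{equation}
\label{eq:path}
g(f_{j+1})\geq\rho-\frac{c^2(1+\ln j)}{2j}+\frac1j\sum_{i=1}^j\xi_i,
\end{equation}
and taking expectations proves~\eqref{eq:score-rate}.

\paragraph{The wealth.}
For a round $t$ in block $j$, let $\zeta_t:=\ln b_t(X_t)-g(f_j)$.
These are martingale differences.
Since $\osc f_j\leq c$ implies $|\ln b_t|\leq c$, each lies conditionally in an interval of length $2c$.
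Let $a_i:=\sum_{j=i}^{J-1}1/j$.
Using $g(f_1)=0$ and summing~\eqref{eq:path} over $j<J$, we obtain
\[
\ln W_{Jm}\geq(J-1)m\rho-\frac{mc^2}{2}(1+\ln J)^2+m\sum_{i=1}^{J-1}a_i\xi_i+\sum_{t=1}^{Jm}\zeta_t~.
\]
Taking expectations proves~\eqref{eq:regret}. Moreover,
\[
\sum_{i=1}^{J-1}a_i^2=\sum_{j,k<J}\frac{\min\{j,k\}}{jk}=\sum_{j<J}\frac{2j-1}{j}\leq2J~.
\]
By the Azuma--Hoeffding inequality, each of the bounds
\[
\sum_ia_i\xi_i\geq-2c\sqrt{J\ln(1/\beta)}\qquad\text{and}\qquad\sum_t\zeta_t\geq-c\sqrt{2Jm\ln(1/\beta)}
\]
fails with probability at most $\beta$.
The last claim follows from $2m+\sqrt{2m}\leq4m$. \qed

\subsection{Proof of Corollary~\ref{cor:complete}}

Run Algorithm~\ref{alg:main} with $S:=\ln(E_m+\eta/4)$ and $K:=\lceil4B/\eta\rceil+2$.
Since $E_m$ is computed in polynomial time, it is at most $2^{\mathrm{poly}(d)}$, so $S$ has polynomial sensitivity $c$.
We have $P^me^S\leq1+\eta/4$ and $\Gamma_K\leq\eta/4$, and therefore $\rho\geq m^{-1}\E_Q\ln E_m-\eta/2$.
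Also $\rho\leq I\leq\KL(Q\|P)\leq\ln(1+B)$.
For $t=Jm$, the bound~\eqref{eq:regret} gives
\[
\frac1t\,\E_Q\ln W_t\geq\rho-\frac{\ln(1+B)+c^2(1+\ln J)^2/2}{J},
\]
and the last fraction is at most $\eta/4$ once $J$ exceeds a polynomial.

It remains to account for finite precision.
Round each bet down by a factor of at most $e^{\eta/8}$, which preserves validity.
Make the random choices of round $t$ with total variation error at most $\eta/(32(c+1)t^2)$.
Both steps take polynomial time.
The choices can be coupled with the exact ones outside an event of probability $\eta/(16(c+1))$, and every unrounded log-bet lies in $[-c,c]$.
The rate thus falls by at most another $\eta/4$. \qed

\subsection{Proof of Corollary~\ref{cor:learn}}

Condition on $f_{j+1}$.
The density of $\hat Q_j$ with respect to $P$ is $\bar b(x)$, the average of~\eqref{eq:bet} over $U_2,\ldots,U_K$.
By Jensen's inequality, $Q\ln\bar b\geq g(f_{j+1})$.
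Hence $\KL(Q\|\hat Q_j)\leq\KL(Q\|P)-g(f_{j+1})$, and~\eqref{eq:score-rate} completes the proof. \qed

\section{Proofs for Section~\ref{sec:guarantees}}
\label{app:guarantees}

We prove Theorem~\ref{thm:monitor}, letting all copies continue to run after an alarm.
Let $G$ be the event that $|\hat Pb_{s,t}-Pb_{s,t}|\leq\epsilon_s$ whenever $1\leq s\leq t<s+w$.
The functions $b_{s,t}$ take values in $[0,K]$ and are independent of the calibration part.
Under either hypothesis, Hoeffding's inequality gives
\[
\Prob(G^c)\leq\sum_{s\geq1}2w\,e^{-2n\epsilon_s^2/K^2}=\frac{\alpha\delta}{2}~.
\]

(a) Define $M'_t$ like $M_t$, but replace the factor with index $(s,i)$ by one whenever $|\hat Pb_{s,i}-Pb_{s,i}|>\epsilon_s$.
This replacement is determined by $\sD_0$ and the rounds before $i$.
Under $H_0$, every factor of $M'$ has conditional mean at most one given $\sD_0$ and these rounds.
Thus $M'$ is a nonnegative supermartingale given $\sD_0$, it starts at one, and it equals $M$ on $G$.
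By Ville's inequality,
\[
\Prob_{H_0}\{\tau<\infty\mid\sD_0\}\leq\alpha/2+\Prob_{H_0}(G^c\mid\sD_0)~.
\]
By Markov's inequality, the last term exceeds $\alpha/2$ with probability at most $\delta$.

(b) Consider the copy started at $s:=t_0+1$ during its first $Jm\leq w$ rounds, and reveal the reference groups as it uses them.
It sees i.i.d.\ observations from $Q$ and uses each group once.
Its unnormalized wealth $W_{Jm}$ therefore has the law studied in Theorem~\ref{thm:main}.
In the same filtration, each $Pb_{s,t}$ has conditional mean one.
So $\prod_t(Pb_{s,t}+2\epsilon_s)$ has mean $(1+2\epsilon_s)^{Jm}$, and it is at most $e^{2\epsilon_sJm}/\beta$ with probability at least $1-\beta$.
On $G$, this product bounds the product of the denominators of the copy.
Hence, with probability at least $1-3\beta-\delta$,
\[
\ln\frac{M_{t_0+Jm}}{\pi_s}\geq m\left[(J-1)\rho-2J\epsilon_s-\frac{c^2}{2}(1+\ln J)^2-4c\sqrt{J\ln(1/\beta)}\right]-\ln\frac1\beta~.
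\]
The assumptions and $\rho\leq I$ give $(J-1)\rho-2J\epsilon_s\geq(1-\eta/2)IJ-I$.
Since $(1+\ln J)^2\leq4\sqrt J$, the second term in the definition of $J$ gives
\[
I+\frac{c^2}{2}(1+\ln J)^2+4c\sqrt{J\ln(1/\beta)}\leq\sqrt J\left(I+2c^2+4c\sqrt{\ln(1/\beta)}\right)\leq\frac{\eta IJ}{2}~.
\]
The square bracket is thus at least $(1-\eta)IJ$.
By the first term in the definition of $J$, we conclude that $M_{t_0+Jm}\geq2/\alpha$. \qed

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Cryptographic Primitives}
\label{app:primitives}

Two random objects are \emph{indistinguishable} if every circuit of polynomial size accepts them with probabilities that differ negligibly.
Under LWE, the following primitives exist.
\begin{enumerate}
\item[(P1)] \emph{Pseudorandom functions}~\cite{ggm,hill}.
For any polynomial input and output lengths, there are efficient functions $F_k$, $k\in\{0,1\}^\lambda$, such that oracle access to $F_k$ for a uniform $k$ is indistinguishable from access to a uniformly random function.
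One-way functions suffice for this.
\item[(P2)] \emph{Commitments}~\cite{naor}.
Given a public random string, commitments to any two messages of equal length are indistinguishable.
Except with negligible probability over that string, no commitment can be opened to two different messages.
\item[(P3)] \emph{Compact leveled homomorphic encryption}~\cite{bv}, with truncated noise.
For any polynomial bound on circuit size, there is a public-key scheme in which encryptions of any two messages of equal length are indistinguishable.
A public, deterministic, efficient procedure maps an encryption of $v$ and any circuit $C$ within the bound to a ciphertext that decrypts to $C(v)$.
For $\lambda$-bit outputs, this ciphertext, the secret key, and the decryption circuit have size at most a fixed polynomial in $\lambda$, which does not depend on the bound.
\item[(P4)] \emph{Noninteractive zero-knowledge proofs for NP}~\cite{ps,fls}, in the statistically sound mode.
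Given a common reference string, honest proofs of true statements are accepted except with negligible probability.
Except with negligible probability over that string, no false statement of the given length has an accepted proof.
An efficient simulator, which receives no witnesses, produces a reference string and proofs of polynomially many adaptively chosen true statements that are indistinguishable from honest ones.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:gap}}

\paragraph{Construction.}
Let $\ell$ be a polynomial in $\lambda$, chosen below, and let
\[
F_k=(F_k^1,F_k^2):\{0,1\}^\lambda\to\{0,1\}^\ell\times\{0,1\}^\lambda
\]
be a pseudorandom function.
Draw $k$ and $a$ uniformly from $\{0,1\}^\lambda$.
For $u\in\{0,1\}^\lambda$ and $y\in\{0,1\}^\ell$, define the circuit
\[
C_{u,y}(k,a):=\begin{cases}F_k^2(u)&\text{if }y=F_k^1(u),\\ a&\text{otherwise.}\end{cases}
\]
Generate keys as in (P3) for circuits of this size.
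The public string consists of the public parameters of (P2)--(P4), an encryption $e$ of $(k,a)$, and a commitment $\mathrm{com}$ to the secret decryption key.
From it, anyone can compute the ciphertext $e_{u,y}$ obtained by evaluating $C_{u,y}$ on $e$.

For $z\in\{0,1\}^\lambda$, consider the NP statement
\begin{equation}
\label{eq:statement}
\text{``$\mathrm{com}$ opens to a key that decrypts $e_{u,y}$ to $z$.''}
\end{equation}
Its instance is $(\mathrm{com},e_{u,y},z)$ together with the public string of (P2).
By compactness, the instance, the witness, and the verification circuit have size polynomial in $\lambda$, independently of $\ell$.
Its proofs therefore have a length $\nu=\mathrm{poly}(\lambda)$ that does not depend on $\ell$.
Set $d:=\ell+2\lambda+\nu$, and choose $\ell$ so large that $2\lambda+\nu\leq d^\varepsilon$.

Parse an observation as $x=(u,y,z,\varpi)$, with \emph{tag} $z$ and proof $\varpi\in\{0,1\}^\nu$.
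Call $x$ \emph{genuine} if $y=F_k^1(u)$, and \emph{certified} if $\varpi$ is an accepted proof of~\eqref{eq:statement}.
Certification can be checked efficiently.
We define two laws, each of which attaches an honest proof.
\begin{itemize}
\item Under $Q_1$, the string $u$ is uniform and $(y,z)=F_k(u)$.
\item Under $Q_1'$, the pair $(u,y)$ is uniform and $z=C_{u,y}(k,a)$.
\end{itemize}
Since $Q_1'$ gives each point mass at most $2^{-\lambda-\ell}$, every choice of the keys satisfies
\begin{equation}
\label{eq:dense}
Q_1'\leq2^{\lambda+\nu}P~.
\end{equation}

\paragraph{Part (a).}
Except with negligible probability, the commitment is binding and no false statement has an accepted proof.
Fix such keys.
Then every certified observation has $z=C_{u,y}(k,a)$, so it is genuine or has the tag $a$.
Let $D_t$ be the number of distinct tags among the certified observations up to round $t$.
At least $D_t-1$ of the first $t$ observations are genuine.
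Define the efficient process
\[
E_t:=(1-1/m)^t\left(2^\ell/m\right)^{(D_t-1)_+}.
\]
For large $\lambda$ we have $2^\ell\geq m$, and so
\[
E_t\leq\prod_{i=1}^t\left(1-\frac1m+\frac{2^\ell}{m}\mathbf 1\{X_i\text{ is genuine}\}\right).
\]
An observation from $P$ is genuine with probability $2^{-\ell}$.
The right-hand side is therefore a test martingale, and $(E_t)$ is an e-process.

Under $Q$, except with negligible probability, all draws from $Q_1$ up to the horizon are certified.
They also have distinct tags, because this holds when $F_k$ is a random function and (P1) applies.
Hence $D_t\geq N_t$.
The claim follows from $\log_2(1-1/m)\geq-2/m$ and, for large $\lambda$, from $\ell-\log_2m\geq d-2d^\varepsilon$.

\paragraph{Part (b).}
We first show that a single draw from $Q_1'$ cannot be recognized.

\begin{lemma}
\label{lem:one-fake}
Consider the public string, polynomially many draws from $Q_1$, and one final draw.
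The experiment in which the final draw comes from $Q_1$ is indistinguishable from the one in which it comes from $Q_1'$.
\end{lemma}

\begin{proof}
Make the following four changes, in order, to both experiments.
\begin{enumerate}
\item Simulate the reference string and all proofs. Every statement being proved is true, so (P4) applies.
\item Replace $\mathrm{com}$ by a commitment to zeros. Its opening is no longer used, so (P2) applies.
\item Replace $e$ by an encryption of zeros. The tags are computed directly from $(k,a)$ and the decryption key is no longer used, so (P3) applies.
\item Replace $F_k$ by a random function. The key $k$ is now used only to evaluate $F_k$, so (P1) applies.
\end{enumerate}
Each change is indistinguishable.
In the resulting experiments, the strings $u$ are distinct except with negligible probability.
In the second experiment, the final tag equals $a$ except with probability $2^{-\ell}$, and the uniform string $a$ occurs nowhere else.
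Thus, in both experiments and up to a negligible total variation distance, the triples $(u,y,z)$ are independent, uniform, and independent of the public string and the simulator's state.
The proofs are produced from these objects by the same simulator, so the two experiments are statistically close.
\end{proof}

Fix an efficient bettor and a round $t$ up to the horizon.
Run the bettor on $t-1$ observations from $Q$, and evaluate its bet $b_t$ at a draw $X'$ from $Q_1'$.
By~\eqref{eq:dense} and the fairness of the bet, $\E\,b_t(X')\leq2^{\lambda+\nu}\,\E[Pb_t]\leq2^{\lambda+\nu}$.
Markov's inequality gives
\[
\Prob\{b_t(X')>2^{2\lambda+\nu}\}\leq2^{-\lambda}~.
\]
A circuit of polynomial size can carry out this experiment from the objects in Lemma~\ref{lem:one-fake}, generating the draws from $P$ itself.
So the same probability is negligible when $X'$ comes from $Q_1$.
This holds uniformly in $t$, since the worst $t$ can be built into the circuit.
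By a union bound, except with negligible probability, every draw from $Q_1$ up to the horizon multiplies the wealth by at most $2^{2\lambda+\nu}$.

Given the keys and the set of rounds drawn from $Q_1$, the product of the bets over the remaining rounds is a nonnegative supermartingale.
By Ville's inequality, it stays below $2^\lambda$ with probability at least $1-2^{-\lambda}$.
Together,
\[
\log_2W_t\leq N_t(2\lambda+\nu)+\lambda\leq(N_t+1)d^\varepsilon
\]
for all $t$ up to the horizon. \qed

\subsection{Proof of Proposition~\ref{prop:always}}

Let $K:=10m$ and treat the blocks of $m$ rounds independently.
In round $i$ of a block, draw $K$ independent completions $Z^1,\ldots,Z^K$ from $P^{m-i}$, and put
\[
v(x):=1+\frac1K\sum_{k=1}^KA(X_1,\ldots,X_{i-1},x,Z^k)\in[1,2]~.
\]
Place the bet~\eqref{eq:bet} with the score $\ln v$.
It is fair and needs $K^2$ evaluations of $A$.

Let $V_i:=1+P^{m-i}A(X_1,\ldots,X_i,\cdot)$.
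Given $X_1,\ldots,X_i$, the variable $v(X_i)$ has mean $V_i$ and variance at most $1/(4K)$.
The second derivative of the logarithm is at least $-1$ on $[1,2]$, so $\E\ln v(X_i)\geq\E\ln V_i-1/(8K)$.
Given $X_1,\ldots,X_{i-1}$, the average $K^{-1}(v(X_i)+\sum_{k\geq2}v(U_k))$ has mean at most $V_{i-1}+1/K$.
By Jensen's inequality, its expected logarithm is at most $\E\ln V_{i-1}+1/K$.
The bet is the ratio of these two quantities, so the expected log-wealth gained in a block is at least
\[
\E\ln V_m-\ln V_0-\frac{9m}{8K}\geq\frac{\ln2}{2}-\frac1{10}-\frac9{80}>\frac18~.
\]
Summing over the blocks proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:block}}

Draw $s$ uniformly from $\mathbb F_2^{\lambda^2}$, let $k$ be its first $\lambda$ coordinates, and let $F_k$ be a pseudorandom function with $\ell$ output bits.
Let $Q$ be the law of $(u,\langle u,s\rangle,F_k(u))$ for a uniform $u\in\mathbb F_2^{\lambda^2}$.
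Then $d=\lambda^2+\ell+1$ and $r\leq2^{\ell+1}$.

The test rejects $H_0$ if $u_1,\ldots,u_m$ span the space and some $s$ reproduces all $m$ observations.
Gaussian elimination finds the only candidate.
The vectors span with probability at least $1-2^{-\lambda}$, which gives the power.
A union bound over $s$ gives the level $2^{\lambda^2-m(\ell+1)}\leq2^{-m\ell}$.

Let $t_1:=\lambda^2-2\lambda=m-3\lambda$.
With probability at least $1-2^{-\lambda}$, the vectors $u_1,\ldots,u_{t_1}$ and the first $\lambda$ coordinate vectors are linearly independent.
The $u_i$ are then distinct, and the bits $\langle u_i,s\rangle$ are jointly uniform and independent of $k$.
By (P1), the first $t_1$ observations are indistinguishable from uniform ones.
Ville's inequality under $P$ therefore implies that $\max_{t\leq t_1}W_t\leq2^\lambda$ under $Q$, except with negligible probability.
After round $t_1$, the process $\prod_{i=t_1+1}^t2^{-(\ell+1)}b_i(X_i)$ is a n
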